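# A Minimum Cut and a Square-Root Law: Evaluating Active Feature Acquisition When Both Identifying Assumptions Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of an active feature acquisition (AFA) agent can be identified from retrospective data if tests have no direct effect (NDE), or if acquisition decisions have no unobserved confounding (NUC). We determine how much bias is unavoidable when both assumptions fail by stated amounts.

For relative error, the answer is the minimum cut of a network whose capacities are the sizes of the violations. This is exact when each test is either harmless or has unrestricted effects, and holds within a factor of four in general. A complete identification criterion follows.

For absolute error, we prove a square-root law. Suppose every decision is confounded with log odds ratio at most $\gamma$. Among the decisions that must be reweighted, let $T_1$ depend on variables that are never recorded, and let $T_2$ depend only on recent features that are sometimes recorded. The minimax bias then has order $\min\{1,\gamma(T_1+\sqrt{T_2})\}$, with no assumption on the feature process. The semi-offline reinforcement learning estimator attains this order. The offline and missing data estimators can have bias linear in $T_2$.

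## 1 Introduction

An AFA agent decides which costly tests to order before a prediction is made. Von Kleist et al. (2023a) introduced active feature acquisition performance evaluation (AFAPE), the problem of estimating such an agent's cost from records produced by physicians. They gave three views of it. The offline reinforcement learning (RL) view requires NUC, the missing data view requires NDE, and the semi-offline RL view requires both. They note that the general problem is not identified when both fail, and advise comparing several views as a sensitivity analysis.

In practice, both assumptions usually fail somewhere. Some tests are invasive, and physicians act on impressions that never enter the database. This paper determines what can still be learned.

### 1.1 Meningitis Work-up Example

A physician may order a lumbar puncture, then a blood panel, then an MRI. The agent orders only the MRI. Suppose there are three violations:

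- The puncture changes the patient's risks by a factor of at most 3.
- If it is skipped, its unrecorded value changes the odds of ordering the panel by a factor of at most 1.2.
- If the panel is skipped, its unrecorded value changes the odds of ordering the MRI by a factor of at most 2.

Our results show that the agent's cost can be determined up to a factor of 1.2, and that no method can guarantee a smaller factor. An optimal estimator uses the patients who had the panel and the MRI but no puncture. It belongs to none of the three views.

### 1.2 Paper Goal

We seek the smallest worst-case bias of any estimator with unlimited data, and an estimator that attains it. We make no Markov, mixing or parametric assumption. Treatments are covered as actions that affect the patient and reveal nothing.

### 1.3 Paper Outline and Contributions

Section 2 reviews related work and Section 3 defines the problem.

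Section 4 treats relative error. Choosing a view separately for each test amounts to choosing a cut in a network (Theorem 1). Conversely, every flow in that network yields two models that the data cannot distinguish (Theorem 2). Corollary 1 is the resulting identification criterion.

Section 5 treats absolute error. For the semi-offline estimator, biases caused by sometimes-recorded features add in quadrature (Theorem 3). This order is minimax, and the other two views do not attain it (Theorem 4). The semi-offline view was designed to save data, but it also tolerates quadratically more confounded decisions.

Sections 6 and 7 conclude. The longer proofs are in the appendices.

## 2 Background and Related Methods

### 2.1 AFAPE and the NDE Assumption

Robins et al. (2008), Caniglia et al. (2019) and Liu et al. (2021) use NDE to estimate testing and treatment regimes more efficiently. Recent work on acquisition policies retains the missing-at-random assumption (Kobayashi et al., 2026; Zhou et al., 2026). Von Kleist et al. (2023b) combine the semi-offline and missing data views when NDE holds and NUC fails. Our test-by-test plans extend that idea.

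### 2.2 Missing Data

Under NDE alone, AFAPE is identified through the block-conditional model (Zhou et al., 2010). Graphical identification theory generally excludes effects of the missingness indicators on the features (Bhattacharya et al., 2019; Nabi et al., 2020; Guo and Nabi, 2026). Srinivasan et al. (2023) relax this restriction.

Adjusting for whatever happened to be recorded is the missingness pattern approach (Rosenbaum and Rubin, 1984; Blake et al., 2020). Theorem 3 bounds the bias of its longitudinal form when its assumptions fail.

### 2.3 Sensitivity Analysis

We measure confounding by odds ratios, following Rosenbaum (2002). In sequential problems, the effects of never-recorded confounders compound with the horizon (Namkoong et al., 2020; Kausik et al., 2024). Our term $\gamma T_1$ expresses this known phenomenon.

Ding and VanderWeele (2016) give sharp bounds on the ratio scale, and Smith et al. (2021) multiply such bounds over several sources of bias. Theorem 1 is an elementary bound of this kind. To our knowledge, its optimality among all estimators and the square-root law are new.

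### 2.4 Flows and Martingales

We use the theorem of Ford and Fulkerson (1962): in a finite network, the maximum flow equals the minimum cut, and a flow in an acyclic network decomposes into source–sink paths. Smucler and Rotnitzky (2022) use flows to select inexpensive adjustment sets among valid ones.

The square root comes from the fact that a bounded martingale has expected variation $O(\sqrt T)$. This fact plays a similar role in repeated games with incomplete information (Aumann and Maschler, 1995; Mertens and Zamir, 1977).

## 3 Problem Definition

### 3.1 Feature Acquisition Process

We list the binary decisions in order as steps $k=1,\dots,m$. A patient is a latent variable $H$ in a standard Borel space. For each action sequence $b\in\{0,1\}^m$, the patient has:

- costly features $U_k(b)\in\mathbb R$;
- free features $O_k(b)$, including a baseline $O_0$;
- a label $Y(b)$ with at least two possible values.

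These are functions of $H$, and the values at step $k$ depend only on $b_1,\dots,b_k$.

The physician's actions are $A_1,\dots,A_m$. Let $X_k=U_k$ if $A_k=1$, and $X_k=\text{?}$ otherwise. The *record* after step $k$ is
$$R_k=(O_0,A_1,X_1,O_1,\dots,A_k,X_k,O_k),$$
and the data are $(R_m,Y)$. We treat $H$ as a feature that is never recorded, by writing $U_0=H$ and giving every action sequence a zeroth entry equal to 0.

Given $H$ and $R_{k-1}$, the physician chooses $A_k=1$ with probability $\sigma(\lambda_k)$, where $\sigma$ is the logistic function. The log odds $\lambda_k$ are a real function of $R_{k-1}$ and of the unrecorded values $(U_j:0\le j<k,\ A_j=0)$. Write $\pi_k(\cdot)$ for these true action probabilities, and
$$\bar\pi_k(\cdot)=P(A_k=\cdot\mid R_{k-1})$$
for the observable propensity score.

### 3.2 Agent and Cost

The agent chooses each action deterministically from its own record. Our upper bounds also cover randomized agents, by placing their seed in $O_0$.

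A *branch* is an action sequence $a$ that the agent follows for some feature values. A cost function $c\in[0,1]$, which includes the classifier, is applied to the agent's final record and the label. Let $C$ be the cost of deploying the agent on patient $H$. The target is $J=\mathbb E[C]$.

### 3.3 Assumptions

Fix a set $\mathcal I$ of *invasive* steps, and call the others *harmless*. On branch $a$, step $k$ is *needed* if $a_k=1$ or $k\in\mathcal I$, and *optional* otherwise.

For $b\ge a$, subject the patient to $b$ but show the agent only the features in $a$. Let $Q_{a,b}$ be the law of this record and the label, restricted to the event that the agent follows $a$.

**Assumption 1 (Direct effects).** Features and label depend on $b$ only through $b_{\mathcal I}$. If $a$ is a branch and $b,b'\ge a$ differ only at $j\in\mathcal I$, then $Q_{a,b}\le e^{\delta_j}Q_{a,b'}$.

Thus $e^{\delta_j}$ bounds the risk ratios in a trial that performs test $j$ and discards its result.

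**Assumption 2 (Confounding).** With the record fixed, changing one unrecorded argument $U_j$ changes $\lambda_k$ by at most $\theta_{jk}$. Changing any set of unrecorded arguments changes it by at most $\gamma_k$.

All parameters lie in $[0,\infty]$, and $\infty$ imposes no restriction. NDE is the case $\mathcal I=\emptyset$, and NUC is the case $\gamma_k=0$ for all $k$. Von Kleist et al. take $\theta_{0k}=0$ throughout.

The next assumption is used only for lower bounds. It holds for nonadaptive agents, and for agents that branch on tests of the form $X_j>\text{threshold}$.

**Assumption 3 (Regular agent).** For each branch $a$, there are fixed values of the free features, and two values of each acquired feature, such that the agent follows $a$ on every combination.

### 3.4 Problem Definition: Unavoidable Bias

A *functional* $\Psi$ is any function of the law of the data, such as the large-sample limit of an estimator. Fix the agent and the parameters.

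- $\mathcal E_{\rm rel}$ is the infimum of the $\varepsilon$ such that, for each cost function, some functional satisfies $e^{-\varepsilon}J\le\Psi\le e^{\varepsilon}J$ in every admissible model.
- $\mathcal E_{\rm abs}$ is defined in the same way, with $|\Psi-J|\le\varepsilon$.

We use two elementary facts. Write $\operatorname{osc}$ for supremum minus infimum. Since $\log\sigma$ is 1-Lipschitz and $\bar\pi_k$ is an average of $\pi_k$, patients with the same record satisfy, for either action,
$$\Bigl|\log\frac{\pi_k}{\bar\pi_k}\Bigr|\le\operatorname{osc}\log\pi_k\le\min\Bigl\{\gamma_k,\sum_{j<k:\,A_j=0}\theta_{jk}\Bigr\}.\tag{1}$$

For a probability measure $\nu$, let $\nu^\phi\propto e^\phi\nu$ be its tilt by $\phi$. For $g\in[0,1]$, differentiation gives
$$\nu^\phi(g)-\nu(g)=\int_0^1\operatorname{Cov}_{\nu^{t\phi}}(\phi,g)\,dt,\qquad\text{so}\qquad \operatorname{TV}(\nu^\phi,\nu)\le\tfrac14\operatorname{osc}\phi.\tag{2}$$

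## 4 Minimum Cut View

*Assumptions in this section: 1 and 2, and 3 for the converse.*

### 4.1 Problem Reformulation

The *network of branch $a$* has source $U_0$, a sink, a node $A_k$ for each step, and a node $U_j$ for each skipped step. Its edges are:

| Edge | Present when | Capacity |
|---|---|---|
| $U_j\to A_k$ | $0\le j<k$ and $a_j=0$ | $\theta_{jk}$ |
| $A_k\to U_k$ | $k$ is optional | $\gamma_k$ |
| $A_k\to$ sink | $k$ is needed | $\gamma_k$ |
| $U_0\to U_j$ | $j$ is invasive and skipped | $\delta_j$ |

Let $F(a)$ be its minimum cut, and let $F=\max_aF(a)$. In the example of Section 1.1, the network has one source–sink path and $F=\log1.2$.

### 4.2 Estimation

A *plan* for branch $a$ is a vector $v\in\{0,1,*\}^m$ with $v_k=1$ if $a_k=1$, and $v_k\ne*$ if $k\in\mathcal I$. Put $v_0=0$. The symbol $*$ leaves the decision to the physician.

On a record with $A\ge a$, let $c_a$ be the cost computed from the features in $a$, multiplied by the indicator that the agent follows $a$ on them. Define the inverse probability weighting (IPW) functional
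$$\Psi_{a,v}=\mathbb E\Bigl[c_a\prod_{k:\,v_k\ne*}\frac{\mathbb I(A_k=v_k)}{\bar\pi_k(v_k)}\Bigr].$$
The plan $v=a$ gives the offline view, and the all-ones plan gives the missing data view.

**Theorem 1 (Cuts give estimators).** *For each branch, one minimum cut computation gives a plan $v(a)$ such that $\Psi=\sum_a\Psi_{a,v(a)}$ satisfies $e^{-F}J\le\Psi\le e^FJ$.*

*Proof.* Let $P^v$ be the law obtained by setting $A_k=v_k$ wherever $v_k\ne*$. Then
$$\Psi_{a,v}=\mathbb E^v\Bigl[c_a\prod_{k:\,v_k\ne*}\frac{\pi_k(v_k)}{\bar\pi_k(v_k)}\Bigr].$$
The plan fixes every invasive action. Hence $\mathbb E^v[c_a]=\int c\,dQ_{a,b}$, where $b$ agrees with $v$ on $\mathcal I$ and with $a$ elsewhere. By Assumption 1 and (1), $\Psi_{a,v}$ is within a factor $e^{\operatorname{price}(v)}$ of $\int c\,dQ_{a,a}$, where
$$\operatorname{price}(v)=\sum_{j\in\mathcal I:\,a_j=0,\,v_j=1}\delta_j+\sum_{k:\,v_k\ne*}\min\Bigl\{\gamma_k,\sum_{j<k:\,v_j\ne1}\theta_{jk}\Bigr\}.$$

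At an optional step, replacing 0 by $*$ never raises the price. Plans with no optional zeros correspond to placements of the $U$ nodes, with $U_j$ on the sink side exactly when $v_j=1$. The $\delta$ edges that are cut give the first sum.

Now place each $A_k$ optimally. If its successor is on the source side, it costs nothing. Otherwise it costs the minimum in the second sum. The least price is therefore $F(a)$. Finally, sum over branches, using $J=\sum_a\int c\,dQ_{a,a}$. ∎

### 4.3 Optimality and Identification

A plan discards most records. One might hope to do better by imputation, by using harmless tests as negative controls, or by combining several plans. The next theorem bounds what any such method can guarantee.

**Theorem 2 (Flows give indistinguishable models).** *For all parameter values,*
$$F/4\le\mathcal E_{\rm rel}\le F.$$
*Moreover, $\mathcal E_{\rm rel}=F$ if each invasive step $k$ has $\delta_k=\infty$ or $\gamma_k=0$. The lower bounds hold with finitely many feature values, strictly positive propensities and zero-one loss.*

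The proof is in Appendix A.

**Corollary 1 (Complete identification criterion).** *The target $J$ is identified for every classifier and cost if and only if no branch network contains a source–sink path of positive capacities.*

*Proof.* The condition says that $F=0$. Apply Theorems 1 and 2. ∎

This contains both identification conditions of von Kleist et al. Under NDE with $\theta_{0k}=0$, nothing leaves the source. Under NUC, nothing reaches the sink. But both assumptions may fail, by arbitrarily large amounts, provided that the violations do not join into a path.

**Remark 1 (No double robustness across assumptions).** Suppose the only violations are a skipped invasive test with effect $\delta$, and confounding of strength $\theta$ from its value to one acquired test. Then $\mathcal E_{\rm rel}=\min\{\delta,\theta\}$. Either assumption suffices for identification, yet no estimator has bias of order $\delta\theta$.

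## 5 Semi-offline Reinforcement Learning View

*Assumptions in this section: 1, 2 and 4.*

**Assumption 4 (Positivity).** For some $\mu>0$, every harmless step that the agent can skip has $\bar\pi_k(1)\ge\mu$.

### 5.1 Estimation

Run the agent along a retrospective record, showing it only the features it requests. Call its actions $A'_k$ and its cost $C'$. Step $k$ is *forced* if $A'_k=1$ or $k\in\mathcal I$. A record is *compatible* if $A_k=A'_k$ at every forced step. Define
$$\rho_k=\prod_{j\le k,\ j\text{ forced}}\frac{\mathbb I(A_j=A'_j)}{\bar\pi_j(A_j)},\qquad \Psi_{\rm Semi}=\mathbb E[\rho_mC'].$$
This is the plan that puts $*$ at optional steps and follows the agent elsewhere. When $\mathcal I=\emptyset$, it is the limit of the semi-offline IPW estimator with a consistently estimated propensity score.

Fix a window length $w\ge1$. Call $j\ge0$ a *confounder* of step $k$ if $\theta_{jk}>0$ and $a_j=0$ on some branch. Divide the steps that are needed on some branch, and have a confounder, into two sets:

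- $K_2$ contains the steps $k$ whose confounders are all harmless steps $j\ge\max\{1,k-w\}$.
- $K_1$ contains the rest.

Put $\Gamma_k=\sum_{j=\max\{1,k-w\}}^k\gamma_j$.

**Theorem 3 (Square-root law).** *For every agent, cost function and feature process,*
$$|\Psi_{\rm Semi}-J|\le\frac12\sum_{k\in K_1}\gamma_k+3\Bigl(w\,\mu^{-w}\sum_{k\in K_2}\gamma_k\Gamma_k\Bigr)^{1/2}.$$

The proof is in Appendix B. Direct effects may be arbitrary. A decision that is never needed may depend on $H$ and on the entire unrecorded past, so the recording of confounders may itself be missing not at random.

The idea is as follows. An unrecorded feature causes bias only to the extent that it carries new information about $C$. Among the patients for whom it is recorded, that information enters the record. A bounded quantity can be learned only once, so the total amount of such information is bounded, whatever the horizon.

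### 5.2 Optimality

**Theorem 4 (Minimax absolute bias).** *Let the agent be nonadaptive, let $0<\gamma\le1$ and $\mu\le1/3$, and put $T_i=|K_i|$. Suppose that all $\delta_j=\infty$, all $\gamma_k=\gamma$ and all $\theta_{jk}\in\{0,\gamma\}$. Suppose also that $\theta_{0k}=\gamma$ for every optional $k$ and every $k\in K_1$.*

*(a) For a universal constant $c_0>0$,*
$$c_0\min\Bigl\{1,\gamma\bigl(T_1+\sqrt{T_2/w}\bigr)\Bigr\}\le\mathcal E_{\rm abs}\le\min\Bigl\{1,\tfrac12\gamma T_1+3(w+1)\mu^{-w/2}\gamma\sqrt{T_2}\Bigr\}.$$
*The functional $\Psi_{\rm Semi}$ attains the upper bound.*

*(b) The offline functional has worst-case bias at least $\frac12\tanh(\gamma T_2/4)$. The missing data functional, which requires every optional test and follows the agent elsewhere, has worst-case bias at least $\frac12\tanh(\gamma T_2/(4w))$.*

The proof is in Appendix C.

For example, fix $w$ and $\mu$, and take $T_1=0$ and $\gamma=T_2^{-3/4}$. As $T_2$ grows, the semi-offline bias tends to zero uniformly over all models. The other two views have worst-case bias at least $1/2-o(1)$.

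## 6 Discussion and Future Work

*1) Which violations matter?* Only those on a source–sink path affect the unavoidable relative bias. A minimum cut says which partially recorded features to require and which to leave to the physician.

*Conclusion:* The view should be chosen test by test.

*2) Should confounding lead us to abandon the semi-offline view?* Von Kleist et al. observed that their estimator stayed accurate in an experiment that violated NUC. That horizon is too short for our constants to be informative. Theorem 4 shows, however, that the estimator has a structural advantage at long horizons.

*Conclusion:* When the confounders are recent and sometimes recorded, and their recording is comparably confounded, the semi-offline view has minimax bias up to constants.

*3) What remains open?* Our results concern bias, and the weights may still have large variance. The extremal models of Theorem 2 have rare errors and rarely ordered tests, so a particular data law may allow tighter bounds. We have not closed the factor of four for confounded tests with finite direct effects, or optimized the dependence on $w$ and $\mu$.

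## 7 Conclusion

When NDE and NUC both fail, the accuracy of AFAPE can still be characterized. The unavoidable relative bias is governed by a minimum cut, which vanishes exactly when the cost is identified. Absolute bias accumulates linearly for confounders that are never recorded, but only as a square root for recent confounders that are sometimes recorded.

## Appendix A. Proof of Theorem 2

All our lower bounds use the following device.

**Lemma 1 (Concealing the error bit).** *Fix a branch $a$ of a regular agent. Specify the skipped features, a bit $D(b)$ that depends only on $H$ and $b_{\mathcal I}$, and a policy that uses the record only through past actions. One can complete the model so that the agent always follows $a$ and $J=P(D(a)=1)$ under zero-one loss. The law of the data is then determined by:*

*(i) the law of the actions and the recorded values of skipped features;*

*(ii) the restriction of that law to the event $\{A\ge a,\ D(A)=1\}$.*

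*Proof.* Fix the free features as in Assumption 3. For each $k$ with $a_k=1$, use the two available values of $U_k$ to encode a new independent fair bit $Z_k$. Set $Y(b)=D(b)\oplus\bigoplus_kZ_k$, and let the classifier predict $\bigoplus_kZ_k$. Its error indicator is $D(a)$.

If $A\ge a$, the label and the bits reveal $D(A)$ and nothing else. Otherwise some $Z_k$ is unrecorded, and the label is an independent fair bit. ∎

The upper bound of Theorem 2 is Theorem 1. For the lower bound, suppose $F>0$ and fix a branch with $F(a)=F$. Take a flow of finite value $F_0$, equal to $F$ if $F<\infty$ and arbitrarily large otherwise.

Decompose the flow into paths $p$ with values $f_p>0$. Each path visits steps $j_0<j_1<\dots<j_r$, where:

- $j_0$ is 0 or a skipped invasive step;
- $j_1,\dots,j_{r-1}$ are optional;
- $j_r$ is needed.

Call a skipped invasive step *graded* if its $\delta$ is finite, and *gated* otherwise. Fix $\kappa\in(0,1)$ if no path ends at a graded step, and $\kappa\in(0,1/4)$ otherwise. The first case holds under the theorem's condition for equality.

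We construct two models, indexed by $\pm$, with the same data law and $J^-/J^+=e^{2\kappa F_0}$.

**Step 1: Features.** For an action sequence $b$, define the *target action* $\tau_k(b)$ to be $b_k$ if $k$ is graded, 0 if $k$ is gated, and 1 otherwise.

For each path $p$ and each $i\ge1$, create an independent token $\xi_{p,j_i}$ and encode it in $U_{j_{i-1}}$. Let $\eta>0$ be small.

- If $k$ is graded, $\xi_{p,k}$ equals $1$ or $-1$ with probability $\eta$ each, and is otherwise 0.
- For other $k$, $\xi_{p,k}$ equals $2\tau_k-1$ with probability $\eta$, and is otherwise 0.

A patient is *marked for $b$* if $\xi_{p,k}=2\tau_k(b)-1$ for every token. This has probability $\eta^N$, where $N$ is the number of tokens.

**Step 2: Policy.** Let $\Lambda$ be large. Put $\ell_k=0$ at graded steps and $\ell_k=-\Lambda$ elsewhere. The function
$$h_k(x)=\frac12\log\frac{\sigma(\ell_k+x)}{\sigma(\ell_k-x)}$$
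is an increasing bijection of $[0,\infty)$. At graded steps it equals $x/2$. At other steps it tends to $x$, locally uniformly, as $\Lambda\to\infty$.

Given the past actions $b$, call $p$ *active* at $j_i$ if $b_{j_0}=\dots=b_{j_{i-1}}=0$. Its token for that step is then unrecorded. Define demands $d_{p,k}$ and coefficients $x_{p,k}$ for the active paths, recursively in $k$, by
$$d_{p,j_1}=\kappa f_p,\qquad d_{p,j_i}=x_{p,j_{i-1}}\quad(i>1),$$
$$d_k=\sum_{p\text{ active}}d_{p,k},\qquad x_k=h_k^{-1}(d_k),\qquad x_{p,k}=x_k\,d_{p,k}/d_k.$$

Let $\lambda_k^0=\Lambda$ at gated steps, and $\lambda^0_k=\ell_k$ elsewhere. If no path is active at $k$, both models use $\lambda_k^0$. Otherwise they use
$$\lambda_k^\pm=\lambda_k^0\pm\sum_{p\text{ active}}x_{p,k}\,\xi_{p,k}+\zeta_k^\pm\,\mathbb I(\text{all these tokens are }0).$$
For each action history, choose $\zeta_k^\pm$ so that the average of $\sigma(\lambda^\pm_k)$ over the tokens equals $\sigma(\lambda_k^0)$. The tokens are all 0 with probability tending to 1 as $\eta\to0$. Hence $\zeta_k^\pm$ exists for small $\eta$ and tends to 0.

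To verify Assumption 2, let $\Lambda\to\infty$ and then $\eta\to0$. The range of $x_{p,k}\xi_{p,k}$ tends to $4\kappa f_p$ at graded steps and to $\kappa f_p$ elsewhere. Both limits are strictly less than $f_p$.

The flows through $U_j\to A_k$ and through $A_k$ are at most $\theta_{jk}$ and $\gamma_k$, respectively. An edge with no flow produces no dependence. There are finitely many action histories, so Assumption 2 holds for suitable $\Lambda$ and $\eta\le1/3$.

**Step 3: Likelihood ratio of a marked patient.** Let $\Phi(b)$ be the total value of the paths with $b_{j_0}=0$. Let $\Pi^\pm(b)$ be the probability that a patient marked for $b$ receives $b$. We claim that, if $b\ge a$ and $b$ skips every gated step, then
$$\tfrac12\log\bigl(\Pi^+(b)/\Pi^-(b)\bigr)=\kappa\Phi(b).\tag{3}$$

At a step with active paths, the target action has log odds $\ell_k\pm x_k$. If that action is taken, the step contributes $d_k$ to the left side of (3). Otherwise it contributes $d_k-x_k$, because $\sigma(-y)=e^{-y}\sigma(y)$. Allocate $d_{p,k}$ or $d_{p,k}-x_{p,k}$, respectively, to each active path.

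A path with $b_{j_0}=0$ stays active until the first of its steps that takes its target action. Such a step exists, since every needed step does so. Each earlier step of the path contributes its demand minus the next demand. The contributions therefore telescope to $\kappa f_p$. Paths with $b_{j_0}=1$ are never active. This proves (3).

**Step 4: Error bit.** If the patient is marked for $b$ and $b$ skips every gated step, let $D(b)=1$ with probability
$$q^\pm(b)=\exp\bigl(-F_0\mp\kappa\Phi(b)\bigr)\le1,$$
using independent randomness in $H$. Otherwise let $D(b)=0$. This depends on $b$ only through $b_{\mathcal I}$. Complete both models by Lemma 1.

We check Assumption 1. Gated steps impose no restriction. Changing a graded action $b_j$ changes $P(D(b)=1)$ by a factor of at most $e^{\delta_j}$, since the flow through $U_0\to U_j$ is at most $\delta_j$. These probabilities are at most $1/2$, so their complements obey the same bound. The bits $Z_k$ are unaffected. For every other branch $a'$, we have $Q_{a',b}=0$.

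**Step 5: The data laws agree.** Each token influences only one decision, and only when it is unrecorded. By the choice of $\zeta_k^\pm$, averaging over the unrecorded tokens gives the same law (i) in both models.

For (ii), consider $b\ge a$ that skips every gated step, with the recorded tokens at their marked values. This cell has mass $\eta^Nq^\pm(b)\Pi^\pm(b)$, which is the same in both models by (3). All other cells have mass zero.

Finally, $J^\pm=\eta^Nq^\pm(a)$ and $\Phi(a)=F_0$, so $J^-/J^+=e^{2\kappa F_0}$. Every functional takes the same value in the two models. Hence $\mathcal E_{\rm rel}\ge\kappa F_0$. Let $\kappa$ increase to its upper limit, and let $F_0\to\infty$ if $F=\infty$. ∎

## Appendix B. Proof of Theorem 3

**Step 1: The bias is the drift of a bounded process.** Let $\tilde P$ be the law on records with density $\rho_m$ with respect to $P$. Under $\tilde P$, the next entry of the record has its $P$-conditional law, further conditioned on $A_k=A'_k$ if the step is forced.

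Put $M_k=\mathbb E[C\mid R_k]\in[0,1]$. On compatible records, the invasive actions are those of the agent, so $C'=C$. Hence
$$\Psi_{\rm Semi}=\tilde{\mathbb E}M_m,\qquad J=\tilde{\mathbb E}M_0.$$
Define
$$B_k=\tilde{\mathbb E}[M_k-M_{k-1}\mid R_{k-1}],\qquad s_k^2=\tilde{\mathbb E}(M_k-M_{k-1}-B_k)^2,\qquad\beta=\sum_k\tilde{\mathbb E}|B_k|.$$
Then $|\Psi_{\rm Semi}-J|\le\min\{1,\beta\}$.

Let $\nu_R$ be the $P$-law of $H$ given $R_{k-1}=R$. Put $\phi=\log\pi_k(A'_k)$ if step $k$ is forced, and $\phi=0$ otherwise. Bayes' rule gives
$$B_k=\nu_R^\phi(C)-\nu_R(C).$$
By (1) and (2), $|B_k|\le\gamma_k/4$. On a compatible record, every unrecorded step was skipped by the agent. Hence $B_k=0$ unless $k\in K_1\cup K_2$.

The function $(y-\frac12)^2$ is 1-Lipschitz on $[0,1]$. Therefore
$$\tilde{\mathbb E}(M_k-\tfrac12)^2=s_k^2+\tilde{\mathbb E}(M_{k-1}+B_k-\tfrac12)^2\ge s_k^2+\tilde{\mathbb E}(M_{k-1}-\tfrac12)^2-\tilde{\mathbb E}|B_k|.$$
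Summing over $k$ gives
$$\sum_ks_k^2\le\tfrac14+\beta.\tag{4}$$

Fix $k\in K_2$. Put $i=\max\{0,k-w-1\}$, call steps $i+1,\dots,k-1$ the *window*, and let $V_k=\sum_{j=i+1}^{k-1}s_j^2$. Steps 2–4 prove that
$$\tilde{\mathbb E}|B_k|\le\gamma_k\,\mu^{-w/2}\bigl(1.2\sqrt{V_k}+1.6\,\Gamma_k\bigr).\tag{5}$$
If $\Gamma_k>1/4$, this follows from $|B_k|\le\gamma_k/4$. We therefore assume $\Gamma_k\le1/4$.

**Step 2: An unconfounded version of the window.** Condition on a compatible record $R_i=r$, and write $R=R_{k-1}$. Consider two laws of $(H,R)$:

- $P^\dagger$ is $P(\cdot\mid r)$ reweighted by $\rho_{k-1}/\rho_i$. Its $R$-marginal is $\tilde P(\cdot\mid r)$, and its law of $H$ given $R$ is $\nu_R$.
- $P^\circ$ draws $H$ from $P(\cdot\mid r)$, takes the agent's action at forced steps, and draws from $\bar\pi_j$ at the other steps. Denote its law of $H$ given $R$ by $\nu_R^\circ$.

Their likelihood ratio is
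$$\frac{dP^\dagger}{dP^\circ}=\prod_{j=i+1}^{k-1}\frac{\pi_j(A_j)}{\bar\pi_j(A_j)}\in[e^{-\Gamma_k},e^{\Gamma_k}].\tag{6}$$
For fixed $R$, its logarithm has oscillation at most $\Gamma_k-\gamma_k$. Thus (2) gives
$$\operatorname{TV}(P^\dagger,P^\circ)\le\Gamma_k/2,\qquad\operatorname{TV}(\nu_R^{t\phi},\nu_R^\circ)\le\Gamma_k/4\quad(0\le t\le1).\tag{7}$$

Let $G$ list the values taken in the window, when the agent is deployed on $H$, by the free features, the harmless features and the features the agent acquires. Define
$$g=\mathbb E[C\mid G,\ R_i=r],\qquad\Delta^2=\mathbb E[(g-M_i)^2\mid R_i=r].$$
Under $P^\circ$, the record is generated from $G$ and independent randomness. Hence $\mathbb E^\circ[C\mid G,R]=g$.

**Step 3: The drift is at most about $\gamma_k\Delta$.** Since $k\in K_2$, the tilt $\phi$ is a function of $(R,G)$. Therefore
$$|\operatorname{Cov}_{\nu^\circ_R}(\phi,C)|=|\operatorname{Cov}_{\nu^\circ_R}(\phi,g)|\le\gamma_k\,\mathbb E^\circ\bigl[\,|g-M_i|\bigm|R\bigr].$$

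A covariance is the mean of $\frac12(\phi_1-\phi_2)(C_1-C_2)$ over two independent draws. This integrand has oscillation at most $\gamma_k$. By (7), replacing $\nu_R^\circ$ by $\nu_R^{t\phi}$ changes the covariance by at most $\gamma_k\Gamma_k/2$. So (2) gives
$$|B_k|\le\gamma_k\Bigl(\mathbb E^\circ\bigl[\,|g-M_i|\bigm|R\bigr]+\Gamma_k/2\Bigr).$$
The conditional expectation lies in $[0,1]$, and its $P^\circ$-mean is at most $\Delta$. Averaging under $P^\dagger$ and using (7), we obtain
$$\tilde{\mathbb E}\bigl[\,|B_k|\bigm|R_i=r\bigr]\le\gamma_k(\Delta+\Gamma_k).\tag{8}$$

**Step 4: Recorded windows bound $\Delta$.** Let $\mathcal A$ be the event that every unforced test in the window is ordered. Assumption 4 gives $P^\circ(\mathcal A\mid H)\ge\mu^w$.

On $\mathcal A$, the record determines $G$, so $\nu_R^\circ(C)=g$. By (7), $|M_{k-1}-g|\le\Gamma_k/4$ there. Using (6) and $e^{\Gamma_k/2}<1.2$,
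$$\mu^{w/2}\Delta\le\|\mathbb I_{\mathcal A}(g-M_i)\|_{L^2(P^\circ)}\le1.2\,\|M_{k-1}-M_i\|_{L^2(P^\dagger)}+\Gamma_k/4.$$

Under $\tilde P$, the difference $M_{k-1}-M_i$ is a martingale sum of variance $V_k$, plus a drift of size at most $\Gamma_k/4$. Averaging over $r$ with Jensen's inequality gives
$$\mu^{w/2}\,\tilde{\mathbb E}\Delta\le1.2\sqrt{V_k}+0.55\,\Gamma_k.$$
Together with (8), this proves (5).

**Step 5: Summation.** Put
$$L=\sum_{k\in K_1}\gamma_k,\qquad S^2=w\mu^{-w}\sum_{k\in K_2}\gamma_k\Gamma_k.$$
Each step lies in at most $w$ windows, so (4) gives $\sum_kV_k\le w(\frac14+\beta)$. Sum (5), and apply the Cauchy–Schwarz inequality with $\gamma_k\le\Gamma_k$:
$$\beta\le L/4+1.2\,S\bigl(\tfrac12+\sqrt\beta\bigr)+1.6\,S^2.$$
Since $1.2\,S\sqrt\beta\le\beta/2+0.72\,S^2$, it follows that
$$\beta\le L/2+1.2\,S+4.64\,S^2.$$
If $S\le1/3$, this is at most $L/2+3S$. If $S>1/3$, then $|\Psi_{\rm Semi}-J|\le1<3S$. ∎

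## Appendix C. Proof of Theorem 4

The upper bound follows from Theorem 3, since $\Gamma_k\le(w+1)\gamma$.

Let $a$ be the agent's branch. Each construction below specifies a sign $W$ and applies Lemma 1 with
$$D(b)=\mathbb I(W=1)\,\mathbb I(b_{\mathcal I}=a_{\mathcal I}).$$
Thus $J=P(W=1)$, and the label reveals $W$ only when every needed action agrees with $a$. Unspecified decisions are fair coins, and unspecified skipped features are constant. Every optional propensity score will be $1/2$ or at least $\sigma(-1/2)>1/3$, so Assumption 4 holds.

**The linear term.** In model $\pm$, let $P(W=d)=\sigma(\pm d\gamma T_1/2)$ for $d\in\{-1,1\}$. At each step in $K_1$, the physician reads $W$ from $H$ and takes action $a_k$ with log odds $\mp W\gamma/2$.

The symmetry $W\mapsto-W$ shows that the actions have the same law in both models. Given that all $T_1$ actions agree with $a$, the sign $W$ is uniform in both, because $\sigma(y)/\sigma(-y)=e^y$. The data laws therefore agree, while
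$$J^+-J^-=\tanh(\gamma T_1/4).\tag{9}$$

**The square-root term.** Suppose $T_2\ge1$. Every step in $K_2$ has an optional confounder, and an optional step confounds at most $w$ steps of $K_2$. We can therefore choose an odd number $n\ge T_2/(2w)$ of disjoint pairs $(j,k)$, where $k\in K_2$ and $j$ is a confounder of $k$. Put $t=\min\{\gamma/9,n^{-1/2}\}$.

Give each pair an independent sign $\xi$, with $P(\xi=d)=(1\pm td)/2$, and set $U_j=\xi$. Define
$$\pi_j(1)=\frac1{2(1\pm t\xi)},\qquad\pi_k(a_k)=\begin{cases}1/2,&A_j=1,\\[2pt]\dfrac1{2(1\pm2t\xi)},&A_j=0.\end{cases}$$
Step $j$ reads $\xi$ from $H$, and step $k$ reads it from $U_j$. Both log odds have oscillation at most $\log\frac{1+4t}{1-4t}\le\gamma$.

In both models, each cell of $(\xi,A_j,A_k)$ with $A_j=1$ or $A_k=a_k$ has probability $1/8$. The remaining event has probability $1/4$, and on it neither $\xi$ nor $W$ is revealed. Let $W$ be the majority of the $n$ signs. The pairs are independent, so the data laws agree.

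Let $\psi(u)$ be the mean of the majority of $n$ independent signs, each with mean $u$. Then $J^+-J^-=\psi(t)$. For $0\le u\le n^{-1/2}$,
$$\psi'(u)=n\binom{n-1}{(n-1)/2}2^{-(n-1)}(1-u^2)^{(n-1)/2}\ge\frac{n}{\sqrt{2n}}\cdot\frac12\ge\frac{\sqrt n}3.$$
Since $\psi(0)=0$,
$$J^+-J^-\ge\tfrac13\min\{1,\gamma\sqrt n/9\}.\tag{10}$$

Any functional errs by at least half the gap in one of two indistinguishable models. Taking the larger of (9) and (10) proves part (a).

**The offline view.** Let $W$ be uniform, so that $J=1/2$, and let every optional feature equal $W$. For each $k\in K_2$, choose one confounder. When it is unrecorded, the physician reads $W$ from it and takes action $a_k$ with log odds $W\gamma/2$.

Along $A=a$, the recorded features carry no information about $W$. The offline functional is therefore
$$P(W=1\mid A=a)=\sigma(\gamma T_2/2).$$

**The missing data view.** Let $W$ be uniform and the optional features constant. Each optional test is ordered with log odds $W\gamma/2$, read from $H$. There are at least $T_2/w$ optional tests, so the functional is at least $\sigma(\gamma T_2/(2w))$.

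Since $\sigma(y)-\frac12=\frac12\tanh(y/2)$, part (b) follows. ∎
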